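# Estimating the Pseudo-Euclidean Signature in Noisy ICA Without Demixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PEGI algorithm of Voss, Belkin and Rademacher performs noisy Independent Component Analysis (ICA) in a space with an indefinite inner product. The signature of this space counts the super-Gaussian and the sub-Gaussian sources. We ask how many samples are needed to learn it. Efficient recovery of $n$ sources is believed to require about $n^2$ samples, and we show that the signature can be approximated polynomially sooner. For each $k\ge 2$, given $N\gg n^{2-2/k}$ samples with unknown Gaussian noise, a simple algorithm estimates the normalized signature as accurately as a degree $k$ polynomial can approximate the sign function.

We then prove that this is optimal among low-degree polynomials of the data, in both the sample size and the limiting error. For $n^{2-2/k}\ll N\ll n^{2-2/(k+1)}$, such polynomials can learn the first $k$ moments of the spectrum of the inner product and no others. They cannot estimate its off-diagonal entries at all. Without a computational restriction, $N\gg n$ samples determine the signature exactly.

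## 1 Introduction

In noisy ICA we are given $N$ independent samples of
$$X=AS+\eta .$$
The unknown $n\times m$ matrix $A$ has linearly independent columns $A_1,\dots,A_m$. The sources $S_1,\dots,S_m$ are independent, with mean zero and variance one. The noise $\eta$ is a centered Gaussian vector with unknown covariance, independent of $S$. All variables are real, $m$ is known, and $R=\operatorname{cov}(X)$ is invertible.

Voss, Belkin and Rademacher [22] recover the columns of $A$ by a fixed point iteration in the geometry defined by
$$C(X)=\sum_{j=1}^m \kappa_4(S_j)\,\|A_j\|^2A_jA_j^T, \tag{1}$$
where $\kappa_4$ is the fourth cumulant, or kurtosis. Their observation is that this matrix need not be definite. By Sylvester's law of inertia, its signature $(p,q)$ gives the numbers of sources with positive and with negative kurtosis. The signature classifies their pseudo-Euclidean space up to isometry. It also decides whether algorithms that need definiteness, such as [1], apply.

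*Can the signature be learned before the sources can?* Suppose that $m=n$. The two obvious methods are to demix the data and to count the positive eigenvalues of an estimate of $C(X)$. Both call for about $n^2$ samples. With fewer, the sampling error in the estimated matrix is larger than the matrix itself.

We show that the answer is nevertheless yes, and that it is governed by the thresholds
$$N_k:=n^2/m^{2/k},\qquad k=1,2,\dots$$
In Section 2 we estimate the $k$th spectral moment of the inner product from $N\gg \max(n,N_k)$ samples, and combine the moments to estimate the signature. In Section 3 we prove matching lower bounds for low-degree polynomials. Section 4 works out examples.

### 1.1 The Signature and the Indeterminacies of ICA

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\operatorname{cum}$ is the joint cumulant. Limits are taken as $n\to\infty$, and $x\ll y$ means $x/y\to0$. The letter $K$ denotes constants that depend only on parameters declared fixed.

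For a centered vector $Y$ with covariance $V$, set
$$C(Y):=\mathbb E\big[\|Y\|^2YY^T\big]-(\operatorname{tr}V)V-2V^2 . \tag{2}$$
This is the matrix $\frac1{12}\sum_i\mathcal Hf(e_i)$ of [22], where $\mathcal H f$ is the Hessian of $f(u)=\kappa_4(\langle Y,u\rangle)$. It equals (1) in a noisy ICA model.

The kurtoses themselves are not identifiable, since part of the noise can be moved into the sources. We therefore work with
$$C_\star:=C(R^{-1/2}X).$$
Its spectrum depends only on the law of $X$, and is unchanged by invertible linear maps of the data. Its signature is again $(p,q)$. The whitened mixing matrix $\bar A=R^{-1/2}A$ satisfies $\bar A\bar A^T\preceq I$.

Fix a number $\beta$ and a compact set $J\subset(-2,\infty)\setminus\{0\}$ with at least two points. Let $\mathcal M$ be the class of models in which

- $\mathbb E S_j^8\le\beta$ for every $j$, and
- $C_\star$ has $m$ nonzero eigenvalues $\lambda_1,\dots,\lambda_m$, all in $J$.

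A suitable $J$ exists whenever the singular values of $\bar A$ are bounded below and the kurtoses stay away from $0$ and from their least possible value $-2$. A model is *white* if $R=I$.

For a fixed continuous $\varphi:J\to[-1,1]$, define
$$\tau:=\frac1m\sum_{j=1}^m\varphi(\lambda_j),\qquad \mathcal E_k:=\min_{\deg P\le k}\ \max_{x\in J}|P(x)-\varphi(x)| .$$
Our main case is $\varphi=\operatorname{sgn}$, for which $\tau=(p-q)/m$. By the Weierstrass theorem, $\mathcal E_k\to0$ as $k\to\infty$.

### 1.2 Related Work and Contributions

For white data, (2) is a shift of Cardoso's FOBI matrix [3]. Its trace is a shift of Mardia's multivariate kurtosis [15], and its eigenvalues have been used to count non-Gaussian components in fixed dimension [16].

In high dimension, the closest work is by Auddy and Yuan [2]. For noise-free ICA they show that order $n$ samples suffice statistically and order $n^2$ suffice in polynomial time. They also give a low-degree lower bound of $n^2$ up to logarithms. Székely et al. [21] find the same barrier for detecting a single non-Gaussian direction. These results leave open what can be learned about a whole population of sources below the barrier.

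Our algorithm follows the strategy of Kong and Valiant [9], who estimate the spectrum of a covariance matrix through unbiased estimates of its moments. The duality between polynomial approximation and moment-matched priors is standard in functional estimation [12].

The main technical contribution is the lower bound. It cannot be information-theoretic, because the problem is statistically easy. It must also compare two distributions that both contain $m$ hidden sources. We start from the inequality of Schramm and Wein [18], in the form given to it by Rush, Skerman, Wein and Yang [17]. They used it to show that counting communities is as hard as finding them (see also [19]). In ICA we reach the opposite conclusion for approximate counting.

The hidden directions in our hard instances form an orthonormal system, so they are dependent. We handle this by bounding joint cumulants of a Haar orthogonal matrix, uniformly in their order. Asymptotics for such cumulants belong to Weingarten calculus [4], and our recursion uses orthogonality relations in the spirit of [5]. Kunisky, Moore and Wein [10] apply Weingarten calculus to other low-degree problems.

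Our lower bounds are theorems about polynomials. Such theorems are standard evidence of computational hardness. They do not rule out all efficient algorithms, and the inference is known to fail for some problems [8].

## 2 Signature Estimation from Traces

We first estimate $\operatorname{tr}C(Y)^r$ for nearly white data, and then add a whitening step.

### 2.1 Trace Estimation with Nearly White Data

Given two samples $y$ and $y'$, define
$$h(y,y'):=\tfrac12\big(\|y\|^2-\|y'\|^2\big)\big(yy^T-y'y'^T\big)-\langle y,y'\rangle\big(yy'^T+y'y^T\big).$$
If $Y'$ is an independent copy of $Y$, expanding and comparing with (2) gives $\mathbb E\,h(Y,Y')=C(Y)$.

Averaging $h$ gives an unbiased estimate of $C(Y)$, but the powers of that estimate are badly biased. We multiply independent estimates instead.

**Proposition 1.** *Let $Y$ follow a noisy ICA model with $\mathbb ES_j^8\le\beta$ and $\operatorname{cov}(Y)\preceq2I$, and write $C=C(Y)$. Let $\hat C_1,\dots,\hat C_r$ be independent, each an average of $h$ over $N'$ independent pairs of samples. Then $\operatorname{tr}(\hat C_1\cdots\hat C_r)$ has mean $\operatorname{tr}C^r$ and variance at most*
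$$\sum_{s=1}^r\binom rs\|C\|^{2(r-s)}\Big(\frac{Kn^2}{N'}\Big)^s .$$

*Proof.* For a symmetric matrix $B$,
$$\operatorname{tr}\big(Bh(Y,Y')\big)=\tfrac12\big(\|Y\|^2-\|Y'\|^2\big)\big(Y^TBY-Y'^TBY'\big)-2\langle Y,Y'\rangle\,Y^TBY' .$$
Write $(Y,Y')=FZ$, where $\|F\|^2\le2$ and $Z$ has independent standardized coordinates with bounded eighth moments. For such $Z$ and any matrix $G$, Whittle's inequality [23] gives $\|Z^TGZ-\operatorname{tr}G\|_{L^4}\le K\|G\|_F$.

Each product above consists of two centered quadratic forms in $Z$, whose $L^4$ norms are therefore at most $K\sqrt n$ and $K\|B\|_F$. By Cauchy–Schwarz, $\mathbb E[\operatorname{tr}(Bh)^2]\le Kn\|B\|_F^2$. Hence $\Delta_i:=\hat C_i-C$, viewed as a vector in $\mathbb R^{n^2}$, has covariance at most $vI$, where $v=Kn/N'$.

Expand $\operatorname{tr}\prod_i(C+\Delta_i)-\operatorname{tr}C^r$ as a sum over nonempty subsets $\{i_1<\dots<i_s\}$ of $[r]$. By independence, the terms are centered and uncorrelated. Each has the form
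$$\operatorname{tr}(\Delta_{i_1}C^{e_1}\cdots\Delta_{i_s}C^{e_s})=\langle T,\Delta_{i_1}\otimes\dots\otimes\Delta_{i_s}\rangle,\qquad \textstyle\sum_t e_t=r-s,$$
for a deterministic tensor $T$ with $\|T\|_F^2=\prod_t\|C^{e_t}\|_F^2\le n^s\|C\|^{2(r-s)}$. The tensor product of the $\Delta$'s has covariance at most $v^sI$. Summing over subsets gives the bound. ∎

When $N'\le n^2$ and $\|C\|$ is bounded, the standard deviation is $O((n^2/N')^{r/2})$. This is negligible compared with $m$ once $N'\gg N_r$.

### 2.2 Signature Estimation with Unknown Covariance

As emphasized in [22], whitening does not orthogonalize the columns of $A$ in the presence of noise. We use it only to bring the spectrum close to $J$.

> **Algorithm 1.** Estimates $\tau$.
>
> **Inputs:** $N$ samples, $m$, and a polynomial $P(x)=\sum_{r=0}^kP_rx^r$ attaining $\mathcal E_k$.
>
> 1. Compute the second moment matrix $\hat R$ of the first $\lfloor N/2\rfloor$ samples. Multiply the other samples by $(\hat R^{\dagger})^{1/2}$.
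> 2. From the transformed samples, form $k$ disjoint batches of $N'=\lfloor N/(4k)\rfloor$ pairs. Let $\hat C_i$ be the average of $h$ over batch $i$.
> 3. Set $\hat\tau\leftarrow P_0+\frac1m\sum_{r=1}^kP_r\operatorname{tr}(\hat C_1\cdots\hat C_r)$.
> 4. Return $\hat\tau$ clipped to $[-1,1]$.

The algorithm uses $O(Nn^2+kn^3)$ operations.

**Theorem 2.** *Fix $k\ge1$. If $N\gg\max(n,N_k)$, then uniformly over $\mathcal M$,*
$$\mathbb E\big[(|\hat\tau-\tau|-\mathcal E_k)_+^2\big]\to0 .$$
*In particular, the root mean squared error is at most $\mathcal E_k+o(1)$. On white models, steps 2 and 3 alone give a polynomial of degree at most $4k$ with the same guarantee whenever $N\gg N_k$.*

*Proof.* We use a result of Srivastava and Vershynin [20]. For vectors in $\mathbb R^d$ with independent standardized coordinates and bounded eighth moments, the second moment matrix of $N$ copies tends to $I$ in expected operator norm, uniformly as $N/d\to\infty$.

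The vector $R^{-1/2}X$ is the image of such a vector, with $d=m+n$, under a matrix with orthonormal rows. So there is a deterministic $\delta\to0$ such that, with probability $1-o(1)$, the matrix $W=\hat R^{-1/2}R^{1/2}$ exists and is within $\delta$ of an orthogonal matrix $O$. Because of the clipping, we may ignore the complementary event.

Condition on such a $W$, and let $Y=\hat R^{-1/2}X$. By (1),
$$C(Y)=W\Big(\sum_j\kappa_4(S_j)\|W\bar A_j\|^2\bar A_j\bar A_j^T\Big)W^T .$$
Since $\bar A\bar A^T\preceq I$, we have $\|\sum_jc_j\bar A_j\bar A_j^T\|\le\max_j|c_j|$ for all real $c_j$. The kurtoses are bounded, so $\|C(Y)\|\le K$ and $\|C(Y)-OC_\star O^T\|\le K\delta$. Both matrices have rank at most $m$. It follows that
$$|\operatorname{tr}C(Y)^r-\operatorname{tr}C_\star^r|\le Km\delta\qquad(1\le r\le k).$$

By Proposition 1, the value in step 3 has conditional mean $\frac1m\sum_jP(\lambda_j)+O(\delta)$, which is within $\mathcal E_k+O(\delta)$ of $\tau$. Its conditional variance is at most
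$$\frac K{m^2}\sum_{s=1}^k\Big(\frac{n^2}N\Big)^s\le K\sum_{s=1}^k\Big(\frac{N_k}N\Big)^s\to0 .$$
Clipping does not increase the error. For white models, take $W=I$. ∎

## 3 Optimal Signature Estimation in Low Degree

Algorithm 1 uses only one contraction of one cumulant tensor. In this section we show that no polynomial of degree $D$ in the $nN$ observed numbers has smaller limiting error, even when $D$ is a small power of $n$.

**A family of sources.** Let $\theta_-=\min J$ and $\theta_+=\max J$. Choose $\rho\in(0,1)$ with $\theta_-\ge-2\rho^4$, and put $\sigma=\sqrt{1-\rho^2}$.

For $\theta\in\{\theta_-,\theta_+\}$, let $w=3+\theta/\rho^4\ge1$. Let $\zeta_\theta$ take each of the values $\pm\sqrt w$ with probability $1/(2w)$, and be zero otherwise. For intermediate $\theta$, let $\zeta_\theta$ follow the mixture of these two laws whose weights are affine in $\theta$. Finally, let $\mu_\theta$ be the law of $\rho\zeta_\theta+\sigma Z$, where $Z$ is an independent standard Gaussian.

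The law $\mu_\theta$ is symmetric, has variance $1$ and kurtosis $\theta$, and depends affinely on $\theta$. From now on we assume that $\beta$ is at least the largest eighth moment of these laws, which depends only on $J$.

**The hard instances.** Given a probability measure $\pi$ on $J$, draw $\theta_1,\dots,\theta_m$ independently from $\pi$. Independently draw a Haar orthogonal $n\times n$ matrix $Q$. Then take $N$ samples of
$$X=\sum_{j=1}^mS_jQ_j+\eta,\qquad S_j\sim\mu_{\theta_j},$$
where $\eta$ is standard Gaussian on the span of $Q_{m+1},\dots,Q_n$. We write $\mathbb E_\pi$ for expectation over the whole experiment.

Each such model is white and has $C_\star=\sum_j\theta_jQ_jQ_j^T$, so it lies in $\mathcal M$. When $m=n$ it is a classical noise-free ICA model.

**Proposition 3.** *Fix $k\ge1$, and let $\pi$ and $\pi'$ have the same first $k$ moments. Suppose that $D^{100}N\ll N_{k+1}$. For large $n$, every polynomial $g$ of degree at most $D$ in the samples satisfies*
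$$|\mathbb E_{\pi'}g-\mathbb E_\pi g|\le K\Big(\frac{D^{100}N}{N_{k+1}}\Big)^{(k+1)/2}\sqrt{\operatorname{var}_\pi g}.$$

The proof is in Appendices A and B. We have not optimized the exponent $100$.

Let $\mathcal R_D$ be the infimum, over polynomials of degree at most $D$, of the worst root mean squared error in estimating $\tau$ over the white models in $\mathcal M$.

**Theorem 4.** *Fix $k\ge1$, and let $m=m(n)\le n$ be arbitrary. If $D^{100}N\ll N_{k+1}$, then $\liminf\mathcal R_D\ge\mathcal E_k$. If in addition $D\ge4k$ and $N\gg N_k$, then*
$$\mathcal R_D\to\mathcal E_k .$$

*Proof.* The second claim follows from the first and Theorem 2. For the first, we may assume $\mathcal E_k>0$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $J$ of total mass $|\nu|(J)=1$ which annihilates the polynomials of degree at most $k$ and has $\int\varphi\,d\nu=\mathcal E_k$. Then $\pi'=2\nu^+$ and $\pi=2\nu^-$ are probability measures with the same first $k$ moments, and $\mathbb E_{\pi'}\tau-\mathbb E_\pi\tau=2\mathcal E_k$.

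If $g$ has worst-case error $\epsilon$, then $\sqrt{\operatorname{var}_\pi g}\le1+\epsilon$. Proposition 3 gives
$$2\mathcal E_k\le2\epsilon+|\mathbb E_{\pi'}g-\mathbb E_\pi g|\le2\epsilon+o(1)(1+\epsilon).\qquad∎$$

For $m=n$, all of these transitions occur polynomially below $n^2$. Throughout that range, the two inputs of PEGI, namely the matrix $C(X)$ and the fourth cumulant tensor, remain out of reach.

**Theorem 5.** *Fix a measure $\pi$ on $J$ that is not a point mass. Let $\xi$ be either $C(X)_{12}$ or $\operatorname{cum}(X_1,X_2,X_3,X_4)$, regarded as a function of $Q$ and $\theta_1,\dots,\theta_m$. If $D^{100}N\ll n^2$, then*
$$\inf_{\deg g\le D}\mathbb E_\pi(g-\xi)^2=(1-o(1))\,\mathbb E_\pi\xi^2 .$$

Thus no low-degree estimate of these entries is asymptotically better than guessing zero. The proof is in Appendix B.

Finally, the thresholds are computational. The following is proved in Appendix C.

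**Proposition 6.** *If $N\gg n$, there is an estimator, not computationally efficient, that returns $(p,q)$ exactly with probability $1-o(1)$, uniformly over $\mathcal M$.*

## 4 Examples

In this section $m=n$, and optimality refers to the low-degree polynomials of Theorem 4.

**The cost of accuracy.** Let $J=[-b,-a]\cup[a,b]$ with $0<a<b<2$, and let $\varphi=\operatorname{sgn}$. A best approximation can be taken odd, so the error changes only at odd $k$. Above $N=n$, it therefore drops at
$$N=n^{4/3},\quad n^{8/5},\quad n^{12/7},\quad\dots$$
Equioscillation gives
$$\mathcal E_1=\frac{b-a}{b+a},\qquad \mathcal E_3=\frac{t-ab(a+b)}{t+ab(a+b)},\qquad t=2\Big(\frac{a^2+ab+b^2}3\Big)^{3/2}.$$
For $b=3a$, the optimal error is $1/2$ when $n\ll N\ll n^{4/3}$, and about $0.201$ when $n^{4/3}\ll N\ll n^{8/5}$.

The asymptotics of Eremenko and Yuditskii [6] imply $\log(1/\mathcal E_k)\sim\frac k2\log\frac{b+a}{b-a}$. So the infimum of the exponents $\alpha$ for which $n^\alpha$ samples give error $\epsilon$ is
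$$2-(1+o(1))\,\frac{\log\frac{b+a}{b-a}}{\log(1/\epsilon)}\qquad(\epsilon\to0).$$

**Finitely many source types.** Without noise, the $\lambda_j$ are the source kurtoses. Suppose that they lie in a known set $J$ of size $s\ge3$, and let $\varphi$ be the indicator of one value. Interpolation gives $\mathcal E_{s-1}=0<\mathcal E_{s-2}$. The threshold for consistently estimating the proportion of each type is therefore $n^{2-2/(s-1)}$. It is $n$ for three types, $n^{4/3}$ for four and $n^{3/2}$ for five.

**On Testing Definiteness.** For every $\epsilon>0$, Algorithm 1 distinguishes $q=0$ from $q\ge\epsilon n$ using $n^\alpha$ samples for some $\alpha<2$. No single $\alpha<2$ works for every $\epsilon$.

To see this, suppose that $J$ contains a positive interval and a point $x_0<0$. Choose $k$ with $\alpha<2-2/(k+1)$. Let $\pi$ be uniform on distinct positive points $x_1,\dots,x_{k+1}\in J$, with Lagrange polynomials $l_i$. For small $\epsilon>0$,
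$$\pi'=\pi+\epsilon\Big(\delta_{x_0}-\sum_il_i(x_0)\delta_{x_i}\Big)$$
is a probability measure with the same first $k$ moments. Under $\pi$ the inner product is definite, while under $\pi'$ it has about $\epsilon n$ negative directions. By Proposition 3, for some $c>0$, every polynomial of degree at most $n^c$ has the same mean in both cases, up to a vanishing fraction of its standard deviation.

## A Cumulants of a Haar Orthogonal Matrix

We use three standard facts.

**Invariant tensors.** For a perfect matching $\gamma$ of $[d]$, let $\delta_\gamma\in(\mathbb R^n)^{\otimes d}$ have entry $1$ at the multi-indices that are constant on each pair of $\gamma$, and $0$ elsewhere. Then $\|\delta_\gamma\|_F=n^{d/4}$. Every $O(n)$-invariant tensor has the form $\sum_\gamma w_\gamma\delta_\gamma$ [14]. Call a multi-index *paired* if each of its values occurs exactly twice. At a paired multi-index with matching $\gamma$, the entry of the tensor is $w_\gamma$.

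**Cumulants of products** [11]. A joint cumulant of $r$ products is a sum over those partitions of all the factors that connect the $r$ products. Each partition contributes the product of the joint cumulants of its blocks.

**Signs.** A joint cumulant of entries of $Q$ vanishes unless every row and every column occurs an even number of times. This is because negating a row or a column preserves the law of $Q$.

**Lemma 7.** *If $n\ge4d$ and $(i_1,\dots,i_d)$ is paired, then for all $j_1,\dots,j_d$,*
$$|\operatorname{cum}(Q_{i_1j_1},\dots,Q_{i_dj_d})|\le d^{\,d-2}n^{1-d}.$$

*Proof.* Write $d=2s$, and let $\omega_s$ be the maximum of the left side. Then $\omega_1=1/n$.

For $s\ge2$, reorder so that $i_1=i_2$, and put $Y_a=Q_{i_aj_a}$. Since $\sum_iQ_{ij_1}Q_{ij_2}$ is constant, its joint cumulant with $Y_3,\dots,Y_d$ vanishes. Thus
$$0=\sum_{i=1}^n\Big[\operatorname{cum}(Q_{ij_1},Q_{ij_2},Y_3,\dots,Y_d)+\sum_{B\sqcup B'=\{3,\dots,d\}}\operatorname{cum}(Q_{ij_1},Y_B)\operatorname{cum}(Q_{ij_2},Y_{B'})\Big].$$

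There are $n-s+1$ rows $i\notin\{i_3,\dots,i_d\}$. For each of them, the first term is the cumulant to be bounded, and all the products vanish.

For each of the other $s-1$ rows, three matchings are compatible with $(i,i,i_3,\dots,i_d)$. By invariance in the row indices, the first term is at most $3\omega_s$ in absolute value. A product can be nonzero only if $B$ consists of one of the two positions in row $i$, together with some number $t$ of the other $s-2$ pairs. Both factors then have paired rows. Taking the maximum,
$$(n-4(s-1))\,\omega_s\le2(s-1)\sum_{t=0}^{s-2}\binom{s-2}t\omega_{t+1}\omega_{s-1-t}.$$

By induction, each summand is at most
$$(4s)^{s-2}\binom{s-2}t(t+1)^t(s-1-t)^{s-2-t}\,n^{2-2s}\le(2s)^{2s-4}n^{2-2s},$$
where the inequality is the binomial theorem. As $n-4(s-1)\ge n/2$, we obtain
$$\omega_s\le4(s-1)^2(2s)^{2s-4}n^{1-2s}\le(2s)^{2s-2}n^{1-2s}.\qquad∎$$

The next lemma shows that cumulants of sums over the columns carry only one factor of $m$, as they would if the columns were independent.

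**Lemma 8.** *Let $e_1,\dots,e_r$ be positive even integers with sum $d\le n/4$. Let $T^{(s)}=\sum_{j\le m}\psi_s(\theta_j)Q_j^{\otimes e_s}$, where $|\psi_s|\le1$. Then the order $d$ tensor of joint cumulants satisfies*
$$\operatorname{cum}(T^{(1)},\dots,T^{(r)})=\sum_\gamma w_\gamma\delta_\gamma,\qquad\sum_\gamma|w_\gamma|\le d^{6d}\,m\,n^{-d/2}.$$

*Proof.* The tensor is invariant, and there are at most $d^d$ matchings. It therefore suffices to bound an entry at a paired multi-index $(i_1,\dots,i_d)$ by $d^{5d}mn^{-d/2}$.

Split $[d]$ into consecutive groups $G_1,\dots,G_r$ of sizes $e_1,\dots,e_r$. The entry is the sum, over $(j_1,\dots,j_r)\in[m]^r$, of the joint cumulant of the products
$$\psi_s(\theta_{j_s})\prod_{a\in G_s}Q_{i_aj_s},\qquad s=1,\dots,r.$$
Expand this cumulant over partitions of the factors. Blocks that mix $\theta$ and $Q$ vanish by independence. The remaining terms are indexed by a partition $\Pi$ of the $d$ entries of $Q$ and a partition $\Theta$ of the $r$ factors $\psi_s$, which together connect the $r$ groups.

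In a nonzero term, each block of $\Pi$ has paired rows, so Lemma 7 applies to it. A joint cumulant of $b$ variables bounded by $1$ is at most $b^b$, by the moment-cumulant formula. Hence the term has absolute value at most $d^{2d}n^{|\Pi|-d}$.

We now count the nonzero terms. In such a term, $j_s$ is constant on each block of $\Theta$. Moreover, each column occurs an even number of times in each block of $\Pi$. So some perfect matching $\gamma'$ refining $\Pi$ pairs only entries from the same column.

Fix $(\Pi,\Theta,\gamma')$, and let $c$ be the number of components into which $\Theta$ and $\gamma'$ join the groups. At most $m^c$ tuples $(j_1,\dots,j_r)$ are compatible with this triple. The partition $\Pi$ arises from $\gamma'$ by $d/2-|\Pi|$ merges of blocks. Each merge lowers the number of components by at most one, and the final number is one. Therefore
$$c\le1+d/2-|\Pi|,\qquad m^c\le m\,n^{d/2-|\Pi|}.$$
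Each triple thus contributes at most $d^{2d}mn^{-d/2}$, and there are at most $d^{3d}$ triples. ∎

## B Proofs of Proposition 3 and Theorem 5

Let $\mathbf X\in\mathbb R^{nN}$ collect all the samples. Let $U=(u_1,\dots,u_N)$ be formal variables, with $u_t\in\mathbb R^n$. Expectations of power series are taken coefficientwise.

### B.1 A Seminorm on Power Series

For a homogeneous polynomial $F=\sum_{|\alpha|=d}F_\alpha U^\alpha$, let $[F]$ be the least Frobenius norm of a tensor $T$ with $F(U)=\langle T,U^{\otimes d}\rangle$. The symmetric tensor attains the minimum, so $d!\,[F]^2=\sum_\alpha\alpha!F_\alpha^2$. Taking tensor products shows that $[FG]\le[F][G]$.

For a power series with homogeneous parts $F_d$, define
$$\|F\|_D:=\sum_{d=0}^D(\sqrt D/\sigma)^d\,[F_d].$$
This seminorm is submultiplicative. In particular, if $F$ has no constant term, then
$$\|e^F-1\|_D\le e^{\|F\|_D}-1. \tag{3}$$

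Let $M_\pi(U)=\mathbb E_\pi e^{\langle U,\mathbf X\rangle}$. The next lemma is the inequality of [17, 18], written with generating functions.

**Lemma 9.** *Let $\mathcal L$ be a linear functional on polynomials, and define $F$ by $\mathcal L(e^{\langle U,\cdot\rangle})=F(U)M_\pi(U)$. If $\deg g\le D$, then $|\mathcal L(g)|\le\|F\|_D\,(\mathbb E_\pi g^2)^{1/2}$.*

*Proof.* Each source, and each noise coordinate in the basis $Q$, contains an independent $\mathcal N(0,\sigma^2)$ summand. By rotation invariance, $\mathbf X=\mathbf V+\sigma\mathbf Z$ with $\mathbf Z$ standard Gaussian and independent of $\mathbf V$. Parseval's identity for the Hermite expansion in $\mathbf Z$, followed by Jensen's inequality in $\mathbf V$, gives
$$\mathbb E_\pi g^2\ge\sum_\alpha\frac{\sigma^{2|\alpha|}}{\alpha!}(\mathbb E_\pi\partial^\alpha g)^2 .$$
Also $\mathcal L(g)=\sum_\alpha F_\alpha\,\mathbb E_\pi\partial^\alpha g$, since the two sides agree on every coefficient of $e^{\langle U,\cdot\rangle}$. The claim follows from Cauchy–Schwarz and
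$$\sum_{|\alpha|\le D}\alpha!\,\sigma^{-2|\alpha|}F_\alpha^2=\sum_{d\le D}d!\,\sigma^{-2d}[F_d]^2\le\|F\|_D^2.\qquad∎$$

### B.2 The Generating Function of the Data

The law $\mu_\theta$ is symmetric, has variance one and is affine in $\theta$. So there are even entire functions $b_0$ and $b_1$, both $O(x^4)$ at the origin, such that
$$e^{-x^2/2}\,\mathbb E_{S\sim\mu_\theta}e^{xS}=1+b_0(x)+\theta b_1(x)=\exp\Big(\sum_{e=4,6,\dots}c_e(\theta)x^e\Big)$$
near $x=0$. Choose $L$ so that $|b_0+\theta b_1|\le1/2$ on the complex disc $|x|\le1/L$ for all $\theta\in J$. Cauchy's estimate gives $|c_e(\theta)|\le L^e$.

Conditioning on $Q$ and the $\theta_j$, we find
$$e^{-\|U\|^2/2}M_\pi(U)=\mathbb E_\pi\prod_{j\le m}\prod_{t\le N}(1+b_0+\theta_jb_1)(\langle Q_j,u_t\rangle)=\mathbb E_\pi e^H, \tag{4}$$
where
$$H=\sum_{e=4,6,\dots}\ \sum_{t\le N}\langle T_e,u_t^{\otimes e}\rangle,\qquad T_e=\sum_{j\le m}c_e(\theta_j)Q_j^{\otimes e}.$$

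For any tensor $T$ of order $d=e_1+\dots+e_r$, with every $e_s\ge4$, we have
$$\Big[\sum_{t_1,\dots,t_r\le N}\langle T,u_{t_1}^{\otimes e_1}\otimes\dots\otimes u_{t_r}^{\otimes e_r}\rangle\Big]\le N^{r/2}\|T\|_F\le N^{d/8}\|T\|_F. \tag{5}$$
Indeed, the $N^r$ summands are represented by copies of $T$ with disjoint supports in $(\mathbb R^{nN})^{\otimes d}$.

Set
$$z:=K_0D^{25/2}(N/n^2)^{1/8},$$
where $K_0$ is a sufficiently large constant depending on $J$. The hypotheses of both results imply $D^{100}N\ll n^2$. We may therefore assume that $z\le1/2$ and $n\ge4(D+4)$.

*Proof of Proposition 3.* Let
$$\Lambda_\pi:=\log\mathbb E_\pi e^H=\sum_{r\ge1}\frac1{r!}\operatorname{cum}(\underbrace{H,\dots,H}_r).$$
Its part of degree $d$ is a sum of at most $2^d$ polynomials of the form (5), one for each composition $(e_1,\dots,e_r)$ of $d$ into even parts of size at least $4$. The corresponding tensor is $T=\operatorname{cum}(T_{e_1},\dots,T_{e_r})/r!$.

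For $d\le D$, Lemma 8 gives $\|T\|_F\le L^dd^{6d}mn^{-d/4}$. Consequently,
$$(\sqrt D/\sigma)^d\,[(\Lambda_\pi)_d]\le m\big(2L\sigma^{-1}D^{13/2}\big)^d(N/n^2)^{d/8}\le mz^d .$$
The same bound holds for $\pi'$.

In the product in (4), each factor $\theta_j$ comes with degree at least $4$ in $U$. A term of degree below $4(k+1)$ therefore contains each $\theta_j$ to a power at most $k$. Its expectation is the same under $\pi$ and $\pi'$. Hence $\Lambda_\pi$ and $\Lambda_{\pi'}$ also agree below degree $4(k+1)$, and
$$\|\Lambda_{\pi'}-\Lambda_\pi\|_D\le4mz^{4(k+1)}=K\Big(\frac{D^{100}N}{N_{k+1}}\Big)^{(k+1)/2}=o(1).$$

Apply Lemma 9 to $\mathcal L=\mathbb E_{\pi'}-\mathbb E_\pi$ and the polynomial $g-\mathbb E_\pi g$. Here $F=e^{\Lambda_{\pi'}-\Lambda_\pi}-1$, so (3) completes the proof. ∎

*Proof of Theorem 5.* With $\ell=2$ or $\ell=4$, the quantity $\xi$ is the $(1,\dots,\ell)$ entry of $\sum_{j\le m}\theta_jQ_j^{\otimes\ell}$. It has mean zero. Conditioning on $Q$ gives
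$$\mathbb E_\pi\xi^2\ge m\operatorname{var}(\theta_1)\,\mathbb E[Q_{11}^2\cdots Q_{\ell1}^2]=\frac{m\operatorname{var}(\theta_1)}{n(n+2)\cdots(n+2\ell-2)} . \tag{6}$$

Take $\mathcal L(g)=\mathbb E_\pi[\xi g]$ in Lemma 9. Then
$$F=\frac{\mathbb E_\pi[\xi e^H]}{\mathbb E_\pi e^H}=\sum_{r\ge1}\frac1{r!}\operatorname{cum}(\xi,\underbrace{H,\dots,H}_r).$$
To bound its part of degree $d$, where $4\le d\le D$, apply Lemma 8 with total order $d+\ell$. Then fix the first $\ell$ indices to be $1,\dots,\ell$.

These values are distinct, so $\delta_\gamma$ survives only if $\gamma$ matches each fixed position to a free one. This leaves $(d-\ell)/2$ free pairs, and the restricted tensor has norm $n^{(d-\ell)/4}$. Using (5) and $(d+\ell)^{6(d+\ell)}\le(2D)^{12d}$, we get
$$[F_d]\le K(2L)^d(2D)^{12d}N^{d/8}\,m\,n^{-(d+\ell)/2}\,n^{(d-\ell)/4}.$$
Thus $(\sqrt D/\sigma)^d[F_d]\le mn^{-3\ell/4}z^d$, and $\|F\|_D\le2mn^{-3\ell/4}z^4$. By Lemma 9 and (6), every nonzero $g$ of degree at most $D$ satisfies
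$$\frac{(\mathbb E_\pi[\xi g])^2}{\mathbb E_\pi\xi^2\;\mathbb E_\pi g^2}\le Kmn^{-\ell/2}z^8\le Kz^8\to0 .$$
So the $L^2$ projection of $\xi$ onto these polynomials carries a vanishing fraction of $\mathbb E_\pi\xi^2$. ∎

## C Proof of Proposition 6

*Proof.* We adapt the net estimator of Auddy and Yuan [2] to non-orthogonal columns.

Write $C_\star=\bar A\Gamma\bar A^T$, where $\Gamma$ is diagonal with $|\Gamma_{jj}|\le|\kappa_4(S_j)|\le K$, and recall that $\|\bar A\|\le1$. The $m$th singular value of $C_\star$ is at least $\min_{x\in J}|x|$. This bounds from below both the least singular value of $\bar A$ and every $|\kappa_4(S_j)|$.

Whiten with half of the samples, and condition on the good event in the proof of Theorem 2. Then
$$f(u):=\kappa_4(\langle Y,u\rangle)=\sum_{j=1}^m c_j\langle G_j,u\rangle^4,\qquad c_j=\kappa_4(S_j),$$
where the $|c_j|$ and the singular values of $G=W\bar A$ lie in a fixed interval $[1/K_1,K_1]$. Call a quartic with such a representation *admissible*.

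For a unit vector $u$, the statistic $\langle Y,u\rangle^4-3\langle Y,u\rangle^2\langle Y',u\rangle^2$ has mean $f(u)$ and bounded variance. Its median of means therefore has error at most $\epsilon=K\sqrt{n/N}$ with probability at least $1-e^{-4n}$ [13]. With probability $1-o(1)$, this holds throughout a $1/8$-net of the sphere with at most $17^n$ points.

Choose an admissible $f'=\sum_{l=1}^m c'_l\langle G'_l,\cdot\rangle^4$ within $\epsilon$ of all these estimates. One exists, namely $f$. Return the numbers of positive and negative $c'_l$.

On a Euclidean space, a symmetric multilinear form has the same norm as its associated polynomial [7]. The norm $\Delta$ of the form of $f-f'$ thus satisfies $\Delta\le2\epsilon+4\Delta/8$, so $\Delta\le4\epsilon$.

Let $v_j^T$ be the $j$th row of $G^\dagger$. Contracting this form twice with $v_j$ gives
$$\big\|c_jG_jG_j^T-G'\Gamma'G'^T\big\|=O(\epsilon),\qquad\Gamma'=\operatorname{diag}\big(c'_l\langle G'_l,v_j\rangle^2\big).$$
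Since $\|G'^\dagger\|\le K_1$, the diagonal matrix $\Gamma'$ is within $O(\epsilon)$ of a matrix of rank at most one. All but one of its entries are therefore $O(\epsilon)$. For the remaining index $l=l(j)$,
$$\big\|c_jG_jG_j^T-\Gamma'_{ll}G'_lG_l'^T\big\|=O(\epsilon).$$

For small $\epsilon$, this forces $c'_l$ to have the sign of $c_j$, and the lines spanned by $G_j$ and $G'_l$ to make an angle $O(\epsilon)$. The lines spanned by distinct columns of $G$ are separated by a constant angle. Hence $j\mapsto l(j)$ is injective, and so is a sign-preserving bijection. ∎
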